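# ℓ-STABLE FUNCTIONS AND THE COST OF LOCATING AN ISOLATED MINIMIZER

Claude

*Autonomous unpublished manuscript*

Let $f:\mathbb R^n\to\mathbb R$ be ℓ-stable with constant $L$ at an unknown point $x^0$ of the unit ball, and let $f(x)-f(x^0)\ge\frac\mu2\|x-x^0\|^2$. It is shown that, for fixed $\kappa=L/\mu>1$ and $n\to\infty$, the worst-case number of evaluations needed to locate $x^0$ with a small accuracy $\varepsilon$ is $\big(\frac{\kappa+1}{2\sqrt\kappa}\big)^{n+o(n)}\ln\frac1\varepsilon$. For functions with $L$-Lipschitz gradient and $\kappa>3$ the exact base is $\sqrt{(\kappa+5)/8}$. The first base also gives the cost, as $\varepsilon\to0$, for constrained vector problems with ℓ-stable data satisfying a second-order sufficient condition, provided that $f(x^0)$ is given and that the constraint cone is polyhedral or the constraint function vanishes at $x^0$. The upper bounds rest on a separation theorem for finite sets in $\mathbb R^n$.

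*2020 Mathematics Subject Classification:* 90C60, 90C26, 90C29, 49J52.
*Key words:* ℓ-stable functions, isolated minimizers, vector optimization, oracle complexity.

**1. Introduction.** The subject of this paper is the problem

$$\min{}_C\, f(x),\qquad g(x)\in-K, \tag{1}$$

with data $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and closed convex cones $C\subset\mathbb R^m$, $K\subset\mathbb R^p$, together with its scalar unconstrained case. Ginchev, Guerraggio, Rocca [7] give second-order conditions under which a point $x^0$ is an isolated minimizer of order two for (1) with $C^{1,1}$ data. Bednařík, Pastor [3] introduce the larger class of ℓ-stable functions, whose directional derivatives are compared only with those at $x^0$. Ginchev [6] carries the sufficient conditions over to (1) with such data. Thus the two classes admit the same test for a given point. We ask what it costs to find the point which passes the test.

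Let $\kappa$ be the ratio of the ℓ-stability constant to the constant of quadratic growth. For scalar problems, fixed $\kappa$ and large $n$, we prove that the optimal number of evaluations per correct digit of $x^0$ is $q^{n/2+o(n)}$, where

$$q=q_\ell(\kappa)=\frac{(\kappa+1)^2}{4\kappa}\quad(\ell\text{-stable data},\ \kappa>1),\qquad q=q_{1,1}(\kappa)=\frac{\kappa+5}{8}\quad(C^{1,1}\text{ data},\ \kappa>3).$$

In the second formula $\kappa$ is formed with the Lipschitz constant of the gradient. The upper bounds are attained by deterministic methods which use only function values. The lower bounds hold for randomized methods which receive all local information. For $\kappa>3$ the quotient $q_\ell/q_{1,1}$ lies between $4/3$ and $2$, so the passage to ℓ-stable data has an exponential price. The base $q_\ell$ remains exact for the asymptotic cost of (1) if $f(x^0)$ is given and if $K$ is polyhedral or $g(x^0)=0$. Here $C$ may be any pointed closed convex cone, and no constraint qualification is needed. As in Nemirovski, Yudin [13], we count evaluations and not arithmetic operations.

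For differentiable functions our hypotheses are the conditions EB⁺ and QG⁻ of Guille-Escuret, Goujaud, Girotti, Mitliagkas [8], whose convergence rate for this pair assumes star-convexity in addition. Without convexity, a search over a net halves the error with $(1+4\sqrt\kappa)^n$ values; see Munos [12] for adaptive covering methods. The closest works are Bazarova, Beznosikov, Gasnikov [2] and Luo, Xu, Rabitz [11], which prove linear convergence for functions lying between two paraboloids with a common vertex. In [2] one step costs $O(\sqrt{n\kappa})^n$ values in general, and $O(n)$ values when $\kappa-1$ is at most a small multiple of $1/n$. Our bounds give the exact exponent for that class too. They show that polynomially many values per digit suffice precisely when $\kappa-1=O(\sqrt{\ln n/n})$. The scale $n^{-1/2}$, and the hiding of a minimizer in a narrow cone, occur in the lower bounds for approximately convex functions of Singer, Vondrák [15] and Risteski, Li [14].

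The main step is Theorem 2. It says, roughly, that no finite set is harder to split into two distant parts than a sphere. It may be compared with the ring separators of Indyk, Motwani [10]. Its proof borrows the linear tilts of Eldan's stochastic localization [5] and the conformal barycentre of Douady, Earle [4].

**2. Basic notions and separated measures.** All norms are Euclidean, $n\ge2$, $B(x,r)$ is a closed ball, and $d(v,A)$ is the distance from $v$ to $A$. The positive polar of a cone $T$ is $T'$. For a vector function $\Phi$ we put $\Phi_\zeta=\langle\zeta,\Phi\rangle$ and $\Phi^\ell_\zeta(x,u)=\liminf_{t\to0^+}\frac1t(\Phi_\zeta(x+tu)-\Phi_\zeta(x))$.

**Definition 1.** *Let $U$ be $\mathbb R^n$ or an open ball centred at $x^0$. A locally Lipschitz function $\Phi$ is ℓ-stable at $x^0$ with constant $L$ on $U$ if*

$$|\Phi^\ell_\zeta(x,u)-\Phi^\ell_\zeta(x^0,u)|\le L\|x-x^0\|\quad\text{for all }x\in U\text{ and all unit }u,\zeta. \tag{2}$$

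In [6] the vector $\zeta$ runs over the polar of a pointed cone, and it is proved that $\Phi$ is then Lipschitz near $x^0$ and Fréchet differentiable at $x^0$. Condition (2) amounts to $\|\Phi'(x)-\Phi'(x^0)\|\le L\|x-x^0\|$ almost everywhere in $U$. Since the polar of a pointed cone spans the space, the choice of cone affects only $L$. Put $R(x)=\Phi(x)-\Phi(x^0)-\Phi'(x^0)(x-x^0)$. Integrating (2) along a segment gives the following form of [6, Theorem 3]:

$$\|R(x)-R(x')\|\le\tfrac L2\big(\|x-x^0\|+\|x'-x^0\|\big)\|x-x'\|,\qquad x,x'\in U. \tag{3}$$

The second-order Dini derivative $\Phi''_u(x^0)$ is the set of cluster points of $2t^{-2}R(x^0+tu)$ as $t\to0^+$.

For a feasible point $x^0$ of (1) put

$$F=(f-f(x^0),\,g),\qquad J=F'(x^0),\qquad M=C\times K,\qquad T=C\times K[-g(x^0)],$$

where $K[-g(x^0)]$ is the contingent cone of $K$ at $-g(x^0)$. We work with the growth condition

$$d(F(x),-M)\ge\tfrac\mu2\|x-x^0\|^2 . \tag{4}$$

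Restricted to feasible $x$ near $x^0$, it says that $x^0$ is an isolated minimizer of order two. The argument of [6, Theorem 5] gives (4) itself.

**Theorem 1** (cf. [6]). *Let $F$ be ℓ-stable at $x^0$ and let $\mu_0\ge0$. Suppose that for each unit $u$ with $Ju\in-T$ and each $w\in F''_u(x^0)$ there is a unit $\zeta\in T'$ with $J^*\zeta=0$ and $\langle\zeta,w\rangle>\mu_0$. Then (4) holds near $x^0$ with some $\mu>\mu_0$.*

**Proof.** Suppose not. Since $-M\subset F(x^0)-T$, there are $t_i\to0^+$ and unit vectors $u^i\to u$ with

$$\limsup_i\,2t_i^{-2}\,d\big(F(x^0+t_iu^i)-F(x^0),-T\big)\le\mu_0 .$$

Hence $Ju\in-T$. By (3), a subsequence of $2t_i^{-2}R(x^0+t_iu^i)$ converges to some $w\in F''_u(x^0)$. The corresponding $\zeta$ satisfies $\langle\zeta,\cdot\rangle\le d(\cdot,-T)$ and $J^*\zeta=0$. Thus $\langle\zeta,w\rangle\le\mu_0$, a contradiction. $\square$

The statement in [6] asks only for $\langle\zeta,Ju\rangle=0$, but its proof uses $J^*\zeta=0$. The example $f(x)=(x_2+x_1^2,\,-x_2-2x_1^2)$, $C=\mathbb R^2_+$, $g\equiv0$, $x^0=0$ shows that the weaker requirement is not enough.

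The next theorem is purely geometric. The *deviation* of a probability measure $\nu$ with mean $a$ is $(\int\|y-a\|^2d\nu)^{1/2}$.

**Theorem 2.** *Let $Y\subset\mathbb R^n$ be a finite set whose uniform measure has deviation $\sigma_0>0$. Let $\tau>0$, $0<s\le1$ and $\gamma=\frac12s(1+s)(n+1)+5$. Then there are probability measures $\nu_1,\nu_2$ on $Y$, with means $a_1,a_2$ and deviations $0<\sigma_1\le\sigma_2$, such that*

$$\|a_1-a_2\|^2+\sigma_1^2+\sigma_2^2=(2+4\tau)\,\sigma_1\sigma_2, \tag{5}$$

$$\Big(\frac{\sigma_0}{\sigma_i}\,\nu_i(Z)\Big)^{1+s}\le2(1+\tau)^\gamma\Big(\frac{|Z|}{|Y|}\Big)^s\qquad\text{for all }Z\subset Y,\ i=1,2. \tag{6}$$

**Proof.** On $\mathbb R\times\mathbb R^n\times\mathbb R$ consider the form

$$[(t,a,b),(t',a',b')]=\tfrac12(tb'+t'b)-\langle a,a'\rangle$$

of signature $(1,n+1)$. For $\hat y=(1,y,\|y\|^2)$ we have $[\hat y,\hat y']=\frac12\|y-y'\|^2$.

Call a weight $\omega:Y\to[0,\infty)$ *normalized* if $z=\sum\omega(y)\hat y$ satisfies $[z,z]=1$. Equivalently, $\omega=\nu/\sigma$ for a probability measure $\nu$ of deviation $\sigma>0$. For two normalized weights,

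$$c:=[z_1,z_2]=\frac{\|a_1-a_2\|^2+\sigma_1^2+\sigma_2^2}{2\sigma_1\sigma_2}\ge1 .$$

Put $h=(1+c)/2$ and $G=\sum_y(\omega_1(y)^{1+s}+\omega_2(y)^{1+s})$. Minimize $G/h^\gamma$ over the pairs of normalized weights with $h\le1+\tau$. This set is closed and $G$ is coercive, so the minimum $\lambda>0$ is attained. Taking both measures uniform gives $\lambda\le2|Y|^{-s}\sigma_0^{-1-s}$.

It suffices to show that $h=1+\tau$ at a minimizing pair. Indeed, this equality is (5), and (6) follows from Hölder's inequality:

$$\omega_i(Z)^{1+s}\le G|Z|^s=\lambda(1+\tau)^\gamma|Z|^s .$$

The indices can then be exchanged so that $\sigma_1\le\sigma_2$. Suppose therefore that $h<1+\tau$.

The orthogonal complement $z_i^\perp$ is a Euclidean space of dimension $n+1$ under $-[\cdot,\cdot]$. Choose coordinates in which the form is $\operatorname{diag}(1,-1,\dots,-1)$ and

$$z_1=(1,0,\dots,0),\qquad z_2=(c,\sqrt{c^2-1},0,\dots,0).$$

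As a basis of $z_1^\perp$ take $(0,-1,0,\dots,0)$ and the last $n$ coordinate vectors. As a basis of $z_2^\perp$ take $(\sqrt{c^2-1},c,0,\dots,0)$ and the negatives of those $n$ vectors. These orthonormal bases identify both spaces with $\mathbb R^{n+1}$. For $w_i\in z_i^\perp$ we obtain

$$[w_1,w_2]=\sum_{j=0}^nc_jw_{1j}w_{2j},\qquad c_0=c,\quad c_1=\dots=c_n=1 .$$

Since $[\hat y,\hat y]=0$ and $[\hat y,z_i]>0$, we can write $\hat y=[\hat y,z_i](z_i+\xi_i(y))$ with a *unit* vector $\xi_i(y)\in z_i^\perp$. The numbers $\pi_i(y)=\omega_i(y)[\hat y,z_i]$ satisfy $\sum\pi_i(y)=1$ and $\sum\pi_i(y)\xi_i(y)=0$. The matrices

$$A_i=\sum_y\pi_i(y)\,\xi_i(y)\xi_i(y)^{\mathsf T}$$

are positive semidefinite and have trace one.

Fix a coordinate vector $e\in\mathbb R^{n+1}$, put $w_i=A_ie$, and vary both weights at once:

$$\omega_i^t(y)=\omega_i(y)\,\frac{1+t\langle\xi_i(y),e\rangle}{\sqrt{1-t^2\|w_i\|^2}},\qquad\text{so that}\qquad z_i^t=\frac{z_i+tw_i}{\sqrt{1-t^2\|w_i\|^2}} .$$

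For small $|t|$ this pair is admissible. Thus $G-\lambda h^\gamma$ has a local minimum, equal to zero, at $t=0$. As $\gamma\ge1$, the second derivatives at $t=0$ satisfy $\gamma h''/h\le G''/G$. Using $1\le c_j\le c$, we compute

$$2h''=\sum_j\big(c\,w_{1j}^2+c\,w_{2j}^2+2c_jw_{1j}w_{2j}\big)\ge\sum_j\frac{c+c_j}2(w_{1j}+w_{2j})^2\ge h\,\|(A_1+A_2)e\|^2,$$

$$G''=(1+s)\sum_{i,y}\omega_i(y)^{1+s}\big(s\langle\xi_i(y),e\rangle^2+\|A_ie\|^2\big).$$

Sum over the $n+1$ vectors $e$ and put $S=\operatorname{tr}\big((A_1+A_2)^2\big)$. Since $\|\xi_i(y)\|=1$ and $\operatorname{tr}(A_i^2)\le S$, we get $\frac\gamma2S\le(1+s)(s+S)$. But $\operatorname{tr}(A_1+A_2)=2$ implies $S\ge4/(n+1)$. Hence $\gamma\le\frac12s(1+s)(n+1)+4$, a contradiction. $\square$

**3. Scalar problems.** Dividing $f$ by $\mu$, we assume $\mu=1$ and $L=\kappa$.

**Definition 2.** *The class $\mathcal F_\ell(\kappa)$ consists of the functions $f:\mathbb R^n\to\mathbb R$ which, for some $x^0\in B(0,1)$, are ℓ-stable at $x^0$ with constant $\kappa$ on $\mathbb R^n$ and satisfy $f(x)-f(x^0)\ge\frac12\|x-x^0\|^2$ for all $x$. The class $\mathcal F_{1,1}(\kappa)$ consists of its members with $\kappa$-Lipschitz gradient.*

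By (3), members of both classes satisfy $f(x)-f(x^0)\le\frac\kappa2\|x-x^0\|^2$. We treat two cases in parallel:

- **(a)** the class $\mathcal F_\ell(\kappa)$, with $\kappa>1$ and $q=q_\ell(\kappa)$;
- **(b)** the class $\mathcal F_{1,1}(\kappa)$, with $\kappa>3$ and $q=q_{1,1}(\kappa)$.

In both cases $q(\kappa)\le\kappa$ and $q(t\kappa)\le tq(\kappa)$ for $t\ge1$. Put

$$H=\tfrac n2\ln q,\qquad\Lambda=\ln(n\kappa),\qquad\Delta=\sqrt{H\Lambda}+\Lambda .$$

In this section the constants in $O(\cdot)$ are absolute.

A *method* chooses query points successively, by measurable rules, from the previous answers. Its output counts as a last query. We denote by $N(\varepsilon)$ the least number of queries with which some method outputs a point of $B(x^0,\varepsilon)$ for every $f$ in the class. A randomized method has to succeed with probability at least $1/2$.

In case (b) we use the paraboloids $p^\pm(u)=v+\kappa\langle w,u-x\rangle\pm\frac\kappa2\|u-x\|^2$. Completing squares gives

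$$\begin{aligned}P(y)&:=\max_u\big(2p^-(u)-\kappa\|u-y\|^2\big)=2v+\kappa\|w\|^2-\tfrac\kappa2\|x+w-y\|^2,\\ Q(y)&:=\max_u\big(\|u-y\|^2-2p^+(u)\big)=\tfrac\kappa{\kappa-1}\|x-w-y\|^2+\kappa\|w\|^2-2v .\end{aligned} \tag{7}$$

**Theorem 3.** *Let $\eta=1/(1024\,n\kappa)$. In case (a), let $\psi$ be any function such that, for some $x^0\in B(0,1)$,*

$$\tfrac12\|x-x^0\|^2-\eta\le\psi(x)\le\tfrac\kappa2\|x-x^0\|^2+\eta\qquad\text{on }B(0,2). \tag{8}$$

*In case (b), let $\psi=f-c$ with $f\in\mathcal F_{1,1}(\kappa)$ and $|c-f(x^0)|\le\eta$, so that (8) holds as well. Then a deterministic procedure finds, from at most $e^{H+O(\Delta)}$ values of $\psi$, a point $x\in B(0,1)$ with $\psi(x)\le1/10$. Every such point satisfies $\|x-x^0\|\le1/2$.*

**Proof.** The last assertion follows from (8). Put

$$\kappa'=\kappa(1+\tfrac1n),\qquad\tau=q(\kappa')-1,\qquad\bar\sigma=\frac1{8\sqrt\kappa},\qquad s=\min\{1,\sqrt{\Lambda/H}\}.$$

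Note that $\bar\sigma^2/n=16\eta$. Let $Y_0\subset B(0,1)$ be an $\eta/(7\kappa)$-net of $B(0,1)$ with at most $(21\kappa/\eta)^n$ points, and let $y^0$ be a point of $Y_0$ nearest to $x^0$. Starting from $Y=Y_0$, we delete a set $Z\subset Y$ in each round, until $Y$ is empty.

*Rounds without a query.* If the deviation $\sigma_0$ of $Y$ is less than $\bar\sigma$, record the mean of $Y$. Otherwise apply Theorem 2, and if $\sigma_1<\bar\sigma$, record $a_1$. In either event delete the points within $2\bar\sigma$ of the recorded point. Chebyshev's inequality gives $|Z|\ge\frac34|Y|$ in the first event and $\nu_1(Z)\ge\frac34$ in the second.

*Rounds with a query.* Now $\sigma_0,\sigma_1,\sigma_2\in[\bar\sigma,1]$. We shall obtain from at most $n+1$ values of $\psi$ two functions $P,Q$, which are $7\kappa$-Lipschitz on $B(0,1)$ and satisfy

$$P(x^0)\le3\eta,\qquad Q(x^0)\le3\eta,\qquad\int P\,d\nu_1+\int Q\,d\nu_2\ge\frac{\sigma_1^2}n . \tag{9}$$

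Write $b=a_1-a_2$.

In case (a), query $x=a_1+b/(\kappa'-1)$. By (5), $\|b\|^2\le4\tau\sigma_1\sigma_2\le(\kappa'-1)^2$, so $x\in B(0,2)$. Put

$$P(y)=2\psi(x)-\kappa\|x-y\|^2,\qquad Q(y)=\|x-y\|^2-2\psi(x).$$

The Lipschitz bound and the first two inequalities in (9) are clear. Equality (5) reads $\|b\|^2=(\kappa'\sigma_1-\sigma_2)(\sigma_2-\sigma_1/\kappa')$, whence $\sigma_1\le\sigma_2\le\kappa'\sigma_1$. Therefore

$$\int\|x-y\|^2d\nu_2-\kappa'\!\int\|x-y\|^2d\nu_1=\sigma_2^2-\kappa'\sigma_1^2+\frac{\kappa'\|b\|^2}{\kappa'-1}=\frac{(\sigma_2-\sigma_1)(\kappa'^2\sigma_1-\sigma_2)}{\kappa'-1}\ge0 .$$

So the sum of the integrals in (9) is at least $(\kappa'-\kappa)\sigma_1^2\ge\sigma_1^2/n$.

In case (b), put $t=1/(\kappa-1)<1/2$ and query $x=a_1+tb\in B(0,2)$. Define $P,Q$ by (7) with $v=\psi(x)$. For $w=\nabla\psi(x)/\kappa$ we have $\|w\|\le3$ and $p^-\le\psi\le p^+$, so $P(x^0),Q(x^0)\le2\eta$. Difference quotients give this $w$ with any prescribed accuracy from $n$ further values. We use an approximation for which $\|w\|\le4$ and $P(x^0),Q(x^0)\le3\eta$; the Lipschitz bound then holds. For every $w$,

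$$2\|w\|^2-\tfrac12\|tb+w\|^2+t\|(1+t)b-w\|^2=t\|b\|^2+(\tfrac32+t)\|w-tb\|^2 .$$

Also (5) gives $\|b\|^2+\sigma_2^2\ge(1+4\tau)\sigma_1^2=\frac{\kappa'-1}2\sigma_1^2$. Hence

$$\int P\,d\nu_1+\int Q\,d\nu_2\ge\kappa t\Big(\|b\|^2+\sigma_2^2-\frac{\kappa-1}2\sigma_1^2\Big)\ge\frac{\kappa'-\kappa}2\sigma_1^2\ge\frac{\sigma_1^2}n .$$

In both cases delete $Z=\{y\in Y:\max(P(y),Q(y))>4\eta\}$. By (9), $y^0\notin Z$, and $P,Q\le4\eta+14\kappa$ on $Y$. Consequently

$$16\eta\le8\eta+14\kappa\,(\nu_1(Z)+\nu_2(Z)),$$

and $\nu_i(Z)\ge\eta/(4\kappa)$ for some $i$.

*The number of rounds.* By (6), every round deletes at least the fraction

$$\phi=\Big(\frac12\Big(\frac{\bar\sigma\eta}{4\kappa}\Big)^2(1+\tau)^{-\gamma}\Big)^{1/s}$$

of $Y$. Since $\ln(1+\tau)\le\ln q+1/n$, we have

$$\ln(1/\phi)\le(1+s)H+O(\Lambda/s)=H+O(\Delta).$$

There are at most $1+\phi^{-1}\ln|Y_0|\le e^{H+O(\Delta)}$ rounds.

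The point $y^0$ is eventually deleted, and this happens in a round without a query. So some recorded point lies within $3\bar\sigma$ of $x^0$, and there $\psi\le9/128+\eta\le1/10$. Evaluate $\psi$ at all recorded points and return the best one. $\square$

If the procedure is applied to a function which violates the hypotheses, we stop it at the same budget and let it return $0$ when it has found no point.

The following functions show that the same constants govern the lower bound.

**Theorem 4.** *Let $k>1$ in case (a) and $k>3$ in case (b), and put $\rho=\sqrt{1-1/q(k)}$. There is a function $h$ such that for every unit vector $y$ the corresponding class with ratio $k$ contains a function $G_y$ with minimizer $y$ and $G_y(y)=0$, which coincides with $h$ near each point outside the set*

$$\Gamma_y=\{x\ne0:\ |\langle x,y\rangle|\ge\rho\|x\|\}.$$

**Proof.** Put $\beta=\frac{k-1}{k+1}$, $E(x)=\beta\|x\|^2+\rho^2/\beta$ and $\Omega=\{x:2|\langle x,y\rangle|<E(x)\}$. The set $\Omega$ is open. It contains the complement of $\Gamma_y$, because $E(0)>0$ and $E(x)\ge2\rho\|x\|$. We arrange that $G_y=h$ on $\Omega$.

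In case (a) we have $\rho=\beta$. Put $h(x)=\frac k{k+1}(\|x\|^2+1)$ and

$$G_y(x)=\min\big\{\tfrac k2\|x-y\|^2,\ \max\{h(x),\tfrac12\|x-y\|^2\}\big\}.$$

Since $\frac{2k}{k+1}=1+\rho=k(1-\rho)$, the function $h$ lies between the two paraboloids on $\Omega$. The function $\sqrt{2G_y}$ is $\sqrt k$-Lipschitz and vanishes at $y$. Hence $\|\nabla G_y(x)\|\le k\|x-y\|$ almost everywhere, and $G_y\in\mathcal F_\ell(k)$.

In case (b) we have $\rho^2=\frac{k-3}{k+5}$. Put

$$h(x)=\frac k{k+1}\|x\|^2+\frac{k(1+\rho^2)}{2(k-1)} .$$

Let $p_x^\pm$ be the paraboloids in (7), with $k$ in place of $\kappa$, $v=h(x)$ and $w=\nabla h(x)/k=2x/(k+1)$. They satisfy $p_x^-\le h\le p_x^+$, with equality at $x$. Substitution in (7) gives

$$P(y)=-\frac{k(k+3)}{2(k+1)}\big(E(x)-2\langle x,y\rangle\big),\qquad Q(y)=-\frac k{k+1}\big(E(x)+2\langle x,y\rangle\big).$$

Both numbers are negative for $x\in\Omega$. Therefore

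$$W:=\max\Big\{\tfrac12\|\cdot-y\|^2,\ \sup_{x\in\Omega}p_x^-\Big\}\le V:=\min\Big\{\tfrac k2\|\cdot-y\|^2,\ \inf_{x\in\Omega}p_x^+\Big\},$$

and $W=V=h$ on $\Omega$.

It remains to insert a function between $W$ and $V$, as in Ilmanen [9]. We use a convex envelope, as in [1]. Let $V_1=V+\frac k2\|\cdot\|^2$ and $G_y=\operatorname{conv}V_1-\frac k2\|\cdot\|^2$. Since $W+\frac k2\|\cdot\|^2$ is convex, $W\le G_y\le V$.

The envelope is the infimum of the convex combinations $\sum\lambda_iV_1(\cdot+v_i)$ with $\sum\lambda_iv_i=0$. Each of them becomes concave after subtracting $k\|\cdot\|^2$. Thus $G_y-\frac k2\|\cdot\|^2$ is concave while $G_y+\frac k2\|\cdot\|^2$ is convex, which means that $G_y$ has a $k$-Lipschitz gradient. $\square$

**Theorem 5** (Exact exponent). *In each of the cases (a) and (b), let $0<\varepsilon\le1/(4\sqrt\kappa)$.*

*(i) A deterministic method using only values of $f$ gives $N(\varepsilon)\le e^{H+O(\Delta)}\ln\frac1\varepsilon$.*

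*(ii) If $q^{(n-1)/2}\ge60$, then, with an absolute constant $c_0>0$,*

$$N(\varepsilon)\ge c_0\,\frac{q^{(n-1)/2}}{n+\ln\kappa}\,\ln\frac1\varepsilon . \tag{10}$$

*This holds even for randomized methods which know $f(x^0)$ and receive the germ of $f$ at each query point. Moreover, for each such method there is a single $f$ in the class on which, almost surely, the number of queries needed to enter $B(x^0,\varepsilon)$ satisfies (10) for all small $\varepsilon$.*

*In particular, $N(\varepsilon)=q^{n/2+o(n)}\ln\frac1\varepsilon$ for fixed $\kappa$ and $n\to\infty$, uniformly in $\varepsilon$.*

**Proof.** (i) The number $f(x^0)$ lies in $[f(0)-\kappa/2,f(0)]$. Run the procedure of Theorem 3 on $f-c$ for every $c$ in a grid of step $\eta$ in this interval, and keep the output $z$ with the least value of $f$. For one of these $c$ the hypotheses hold. For that $c$ we have $f(z)-c\le1/10$, and so $\|z-x^0\|\le1/2$. The function $4f(z+\cdot/2)$ belongs to the same class, and we repeat the step $\lceil\log_2(1/\varepsilon)\rceil$ times.

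(ii) *Construction.* Put $k=\kappa/(1+1/n)$. The hypothesis gives $q>1+1/n$, so Theorem 4 applies to $k$. Let $\lambda=c_1/n$ with a small absolute constant $c_1>0$. Given unit vectors $y_0,y_1,\dots$, put

$$\theta=\frac{\lambda e^{-1/\lambda}}{2\sqrt\kappa},\qquad r_j=\frac{\theta^j}2,\qquad z_0=0,\qquad z_{j+1}=z_j+r_jy_j,\qquad x^0=\lim z_j .$$

Then $\|x^0-z_j\|\le2r_j$, and in particular $x^0\in B(0,1)$. The function $G_j(x)=r_j^2G_{y_j}((x-z_j)/r_j)$ has minimum $0$ at $z_{j+1}$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\chi_0\equiv1$ and $B_0=\mathbb R^n$, and for $j\ge1$ put

$$\chi_j(x)=\varphi\Big(\lambda\ln\frac{\lambda\|x-z_j\|}{r_j}\Big),\qquad B_j=B(z_j,r_j/\lambda).$$

Then $\chi_j=1$ on $B_j$, and

$$B_{j+1}\subset\operatorname{supp}\chi_{j+1}\subset B\big(z_{j+1},r_j/(2\sqrt\kappa)\big)\subset B_j .$$

Define $f=\sum_{j\ge0}(\chi_j-\chi_{j+1})G_j$. The sum is locally finite away from $x^0$, and $f(x^0)=0$.

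On $B_j\setminus B_{j+1}$ we have $f=(1-\chi_{j+1})G_j+\chi_{j+1}G_{j+1}$. There the distances from $x$ to $z_{j+1}$ and to $z_{j+2}$ equal $(1+O(\lambda))t$, where $t=\|x-x^0\|$. Furthermore,

$$\nabla\chi_{j+1}=O(\lambda/t),\quad\nabla^2\chi_{j+1}=O(\lambda/t^2),\quad G_{j+1}-G_j=O(kt^2),\quad\nabla(G_{j+1}-G_j)=O(kt).$$

Hence $\frac12(1-O(\lambda))t^2\le f\le O(kt^2)$. The product rule gives $\|\nabla f\|\le k(1+O(\lambda))t$ almost everywhere, and in case (b) also $\|\nabla^2f\|\le k(1+O(\lambda))$ almost everywhere. These bounds extend the local Lipschitz property of $f$, and in case (b) of $\nabla f$, across $x^0$. For small $c_1$, multiplication by a fixed factor $1+O(\lambda)$ places $f$ in the class with ratio $\kappa$.

*What a query reveals.* If $x-z_j\notin\Gamma_{y_j}$, then

$$\|x-z_{j+1}\|\ge r_j\sqrt{1-\rho^2}\ge r_j/\sqrt\kappa .$$

Near such a point all $\chi_i$ with $i>j$ vanish, and $G_j=r_j^2h((\cdot-z_j)/r_j)$. So the germ of $f$ at $x$ is given by a formula involving only $y_0,\dots,y_{j-1}$. In addition,

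$$\|x-x^0\|\ge\frac{r_j}{\sqrt\kappa}-2r_{j+1}>\frac{\theta^j}{4\sqrt\kappa}. \tag{11}$$

Let the $y_j$ be independent and uniform on the unit sphere. For fixed $x$, the probability that $x\in\Gamma_{y_j}$ is at most

$$\frac{\int_\rho^1(1-t^2)^{(n-3)/2}dt}{\int_0^1(1-v^2)^{(n-3)/2}dv}\le(1-\rho^2)^{(n-1)/2}\le\alpha:=2q^{-(n-1)/2}\le\frac1{30}.$$

The first inequality follows from the substitution $1-t^2=(1-\rho^2)(1-v^2)$, under which $v\le t$.

Fix a deterministic method, and disclose the vectors in order as follows. At a query $x$, let $y_j$ be the first undisclosed vector. If $x-z_j\in\Gamma_{y_j}$, disclose it and repeat with the next one; otherwise stop.

Fix integers $1\le t_0\le\dots\le t_{l-1}\le N$, and consider the event that $y_j$ is disclosed at query number $t_j$ for each $j<l$. On this event, query number $t_j$ coincides with a function of $y_0,\dots,y_{j-1}$ which is determined by the fixed integers. By independence the event has probability at most $\alpha^l$. Thus, for $N=\lfloor l/(30\alpha)\rfloor$, the probability that $l$ vectors are disclosed within $N$ queries is at most

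$$\binom{N+l-1}l\alpha^l\le\Big(\frac{e(N+l)\alpha}l\Big)^l\le5^{-l}.$$

By (11), with probability at least $1-5^{-l}$ all these queries are farther than $\theta^{l-1}/(4\sqrt\kappa)$ from $x^0$.

Take the largest $l\ge1$ with $\theta^{l-1}/(4\sqrt\kappa)\ge\varepsilon$. Then $\ln(1/\varepsilon)=O(l(n+\ln\kappa))$. Averaging over the random choices of a method gives (10). Since $\sum5^{-l}<\infty$, the Borel–Cantelli lemma and Fubini's theorem give the assertion about a single $f$. $\square$

In case (a), the proof of (i) uses only the inequalities $\frac12\|x-x^0\|^2\le f(x)-f(x^0)\le\frac\kappa2\|x-x^0\|^2$. Hence Theorem 5 also holds for the larger class of all functions on $\mathbb R^n$ which satisfy them with some $x^0\in B(0,1)$. Note that $q_\ell=1+(\kappa-1)^2/(4\kappa)$. For either of these two classes, with $\kappa$ depending on $n$, the quotient $N(\varepsilon)/\ln(1/\varepsilon)$ is therefore polynomially bounded in $n$ if and only if $\kappa-1=O(\sqrt{\ln n/n})$.

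**4. Constrained vector problems.** Problem (1) usually has many efficient points, so a method must be told which one to find. We give it the value $f(x^0)$, which also enters the scalarization used in [6]. It knows $C$, $K$, $L$, $\mu$ and a ball containing $x^0$. The substitution $F\mapsto r^{-2}F(z+r\,\cdot)$ preserves (2) and (4), so we take this ball to be $B(0,1)$. The numbers $q$, $H$, $\Delta$ are those of case (a) for $\kappa=L/\mu$.

**Theorem 6.** *Let $x^0\in B(0,1)$ be feasible for (1). Suppose that on the open ball of radius $8$ about $x^0$ the function $F$ is ℓ-stable at $x^0$ with constant $L$ and satisfies (4), where $L>\mu>0$. Suppose also that $K$ is polyhedral or $g(x^0)=0$.*

*(i) A deterministic method, given $f(x^0)$ and using only values of $f$ and $g$, generates points $z_j$, not necessarily feasible, with $\|z_j-x^0\|\le2^{-j}$. From some index on, which depends on the problem, each step takes at most $e^{H+O(\Delta)}$ evaluations. The constant in $O(\Delta)$ is absolute.*

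*(ii) Let $q^{(n-1)/2}\ge60$. For every pointed $C$, every $K$ and every method as in Theorem 5(ii), there is a problem satisfying these hypotheses on which, almost surely, the number of queries needed to enter $B(x^0,\varepsilon)$ satisfies (10) for all small $\varepsilon$.*

**Proof.** (i) Divide $F$ by $\mu$, so that $\mu=1$ and $L=\kappa$. We describe one step, starting from $x^0\in B(z,r)$ with $r\le1$. Let $\hat J$ be the matrix with columns $(F(z+re_i)-F(z))/r$. By (3), $\|\hat J-J\|\le2\sqrt n\,\kappa r$, and

$$\|F(x+w)-F(x)-\hat Jw\|\le10\sqrt n\,\kappa r\|w\|\qquad\text{for }x\in B(z,5r),\ \|w\|\le r .$$

Take $\eta$ from Theorem 3, put $\delta=\eta/(32\sqrt n\,\kappa)$, and define on $B(z,5r)$

$$v(x)=\min_{\|w\|\le\delta r}d\big(F(x)+\hat Jw,-M\big).$$

One value of $v$ costs one evaluation. The preceding estimate and (4) give

$$\tfrac12\|x-x^0\|^2-\tfrac12\eta r^2\le v(x)\le d(F(x'),-M)+\tfrac12\eta r^2\qquad\text{whenever }\|x'-x\|\le\delta r. \tag{12}$$

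Call $x$ *accepted* if $v(x)\le r^2/10$. By (12), an accepted point lies within $r/2$ of $x^0$, and every $\delta r$-net of $B(z,r)$ contains an accepted point. So a search over a finite net always completes the step. We resort to it only when the following attempt fails.

For $x\in B(z,2r)$, let $\tilde x$ be the minimizer over $x'\in B(z,5r)$ of

$$d\big(F(z)+\hat J(x'-z),-M\big)+\frac{\|x'-x\|^2}{2\sqrt r}. \tag{13}$$

Put $\psi(x)=v(\tilde x)+\frac12\|x-\tilde x\|^2$. Run the procedure of Theorem 3, case (a), on $r^{-2}\psi(z+r\,\cdot)$, and test whether $\tilde x$ is accepted for the resulting point $x$. It suffices to show that this function satisfies (8), with centre $(x^0-z)/r$, for all small $r$. Indeed, Theorem 3 then gives $v(\tilde x)\le\psi(x)\le r^2/10$.

Since $K$ is polyhedral or $g(x^0)=0$, the sets $-M-F(x^0)$ and $-T$ coincide near the origin. Let $\Pi$ be the projection onto the closed convex cone $\{u:Ju\in-T\}$. Write $x=x^0+ru$, $x'=x^0+ru'$ and $\tilde x=x^0+r\tilde u$, so that $\|u\|\le3$ and $\|u'\|\le6$. For small $r$, expression (13) divided by $r^{3/2}$ equals

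$$r^{-1/2}\,d(Ju',-T)+\tfrac12\|u'-u\|^2+O(\sqrt r),$$

where the constant in $O(\sqrt r)$ depends on $n$ and $\kappa$. The choice $u'=\Pi u$ is admissible. Comparison with it gives

$$d(J\tilde u,-T)=O(\sqrt r),\qquad\|\tilde u-u\|^2\le\|\Pi u-u\|^2+O(\sqrt r).$$

By compactness and the uniqueness of the projection, $\tilde u-\Pi u\to0$ as $r\to0$, uniformly in $z$ and $x$.

For small $r$ we have $F(x^0)+rJ\Pi u\in-M$. Hence (3) gives

$$d\big(F(x^0+r\Pi u),-M\big)\le\tfrac\kappa2r^2\|\Pi u\|^2 .$$

Applying (12) at $\tilde x$ with $x'=x^0+r\Pi u$, we obtain

$$\tfrac12\|\Pi u\|^2-\tfrac\eta2-o(1)\le r^{-2}v(\tilde x)\le\tfrac\kappa2\|\Pi u\|^2+\tfrac\eta2 .$$

Add $\frac12\|u-\tilde u\|^2=\frac12\|u-\Pi u\|^2+o(1)$. The projection onto a convex cone satisfies $\|u\|^2=\|\Pi u\|^2+\|u-\Pi u\|^2$. For all small $r$ it follows that

$$\tfrac12\|u\|^2-\eta\le r^{-2}\psi(x)\le\tfrac\kappa2\|u\|^2+\eta,$$

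which is (8).

(ii) Choose a unit vector $\xi\in C'$. Put $g\equiv0$ and $f=\mu f_0\,\xi$, where $f_0$ runs over the scalar functions constructed for Theorem 5(ii) in case (a). Since $f_0\ge0$ and $f_0(x^0)=0$, we have $d(F(x),-M)=\mu f_0(x)$. So these problems satisfy the hypotheses, and a method for them is a method for the functions $f_0$. The proof of Theorem 5(ii) gives the claim. $\square$

By Theorem 1, the second-order sufficient conditions supply (4) near $x^0$. These conditions do not change when $g$ is replaced by $g-g(x^0)$ and $K$ by $K[-g(x^0)]$. Under them, Theorem 6 therefore applies locally to every closed convex cone $K$, provided that $g(x^0)$ is given as well. For a nonpolyhedral $K$ and an unknown $g(x^0)$, the net search above still has a bounded cost per step, but we have not determined the exact exponent.
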